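# Single-Machine Order Scheduling with Setup Times: A (2+ε)-Approximation, and an Approximation Scheme for Few Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine has to process weighted jobs, each made up of operations from some of $K$ families, and every change of family costs a setup. The objective is the total weighted completion time. Mäcker, Meyer auf der Heide and Pukrop obtained approximation factors of $2(1+\sqrt2)$ in general and $1+\sqrt2$ for constant $K$. For every fixed $\varepsilon>0$, we improve these factors to $2+\varepsilon$ and $1+\varepsilon$, respectively.

The first factor matches the known lower bound of $2-\varepsilon$, which assumes a stronger version of the Unique Games Conjecture. The second result cannot be strengthened to a fully polynomial scheme unless P = NP, because two families already make the problem strongly NP-hard. For arbitrary $K$ and at most $d$ families per job, we also obtain the factor $2-4/(d^2+d+2)+\varepsilon$.

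## 1 Introduction

A customer order often asks for several products and can be delivered only when all of them are ready. If the products are made on one machine that must be reconfigured between product types, two goals conflict. Finishing one order after another causes many setups. Producing long runs of one type saves setups but keeps many orders waiting for their last item.

Mäcker, Meyer auf der Heide and Pukrop [11] gave constant-factor approximations for this problem by handling the two goals separately. They sequence the jobs in a relaxation that charges each setup only once, and afterwards form batches. The second step loses a factor of $1+\sqrt2$, and their analysis of it is tight. We show that batching need not cost more than an arbitrarily small loss in the approximation factor.

### 1.1 Contribution & Results

Let $K$ be the number of families, $|I|$ the encoding length of the instance, and $0<\varepsilon\le1$. All our algorithms are deterministic.

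In Section 4 we reduce the problem to independent *window problems*. Each has $O(1/\varepsilon^2)$ time slots and accounts for repeated setups. One obstacle is that a single batch may extend over many slots and must not be charged a setup in each. We therefore enumerate the last setup of every slot. After that, the setups of different families can be chosen independently of one another.

In Section 5 we obtain a **$(1+\varepsilon)$-approximation in time $2^{O(K/\varepsilon^2+1/\varepsilon^3)}\,|I|^{O(1)}$** (Theorem 1). For constant $K$ this is an efficient polynomial-time approximation scheme, and it improves the factor $1+\sqrt2\approx2.41$ of [11]. For fixed $\varepsilon$, the running time stays polynomial up to $K=O(\log|I|)$. We also show strong NP-hardness for $K=2$ (Theorem 2), which answers a question asked in [11].

Section 6 contains our main result, a **$(2+\varepsilon)$-approximation for arbitrary $K$ in time $(K+1)^{O(1/\varepsilon^2)}\,|I|^{O(1)}$** (Theorem 3). The previous factor was $2(1+\sqrt2)\approx4.83$. Under the variant of the Unique Games Conjecture due to Bansal and Khot [3], every constant factor below $2$ is NP-hard to achieve [11]. Under that assumption, the approximation threshold is therefore $2$.

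Finally, suppose that $K$ is arbitrary but each job uses at most $d$ families. For fixed $\varepsilon$, we then achieve the factor $2-4/(d^2+d+2)+\varepsilon$ in polynomial time (Theorem 4). This is $1+\varepsilon$ for $d=1$ and $3/2+\varepsilon$ for $d=2$.

## 2 Model

The problem is denoted by $1|s_f,\mathit{assembly}|\sum w_jC_j$. Each job $j$ has a weight $w_j$ and is a nonempty set of operations. An operation $o$ belongs to exactly one job and has a processing time $p(o)$ and a family $f(o)\in\mathcal F$, where $|\mathcal F|=K$. Family $f$ has setup time $s(f)$. All numbers are nonnegative rationals.

A schedule is a permutation of the operations. A *batch* is a maximal run of operations from one family, and each batch is preceded by a setup of its family. We write $C_o$ for the completion time of $o$ and put $C_j=\max_{o\in j}C_o$. The cost of the schedule is $\sum_jw_jC_j$, and $\mathrm{OPT}$ is the minimum cost.

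Deleting an operation from a sequence never delays another operation. Neither does postponing it to the position directly before a later operation of the same family. We may thus merge the operations that a job has in one family, and assume that *the operations of a job belong to distinct families*.

We scale all times to integers. Jobs whose processing and setup times are all zero can be scheduled first at no cost, so we remove them. Now $C_j\ge1$ for every job in every schedule, and hence
$$W:=\sum_jw_j\le\mathrm{OPT}.$$
Every schedule ends by time $H:=\sum_o\bigl(p(o)+s(f(o))\bigr)$. We write $p(j)=\sum_{o\in j}p(o)$ and $[T]=\{1,\dots,T\}$.

## 3 Related Work

Gerodimos et al. [7] studied multi-operation jobs with family setups and solved special cases. Ng et al. [13] proved that the unweighted problem is strongly NP-hard when $K$ is part of the input; see also Erel and Ghosh [6]. To our knowledge, the factors of [11] are the best published ones, both for constant and for arbitrary $K$. For single-operation jobs, Monma and Potts [12] gave an exact polynomial algorithm for constant $K$. Divakaran and Saks [5] gave a $2$-approximation for arbitrary $K$, which the case $d=1$ of Theorem 4 improves.

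The relaxation used in [11] is a special case of $1|prec|\sum w_jC_j$. That problem has $2$-approximations, for example by Hall et al. [8], and better ones for precedence orders of bounded degree, due to Ambühl et al. [2]. The lower bound of [11] combines results on it by Woeginger [16] and by Bansal and Khot [3].

We build on several known techniques. Restarting a solution at randomly shifted, geometrically spaced times is due to Sitters [15], who used it for minimum latency problems and for scheduling interval orders. Section 4.2 adapts his decomposition. Interval-indexed linear programs appear in [8]. Stretching a fractional schedule by $1/\alpha$, with $\alpha$ drawn from the density $2\alpha$, goes back to Schulz and Skutella [14]. Placing setups by a randomly shifted grid is a method from lot sizing; see Bertsimas et al. [4] and Levi et al. [10]. The count of split jobs in Section 5.1 is as in Lenstra et al. [9]. Our hardness proof adapts the idea of Albers and Brucker [1] for a batching model in which the jobs of a batch complete together.

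## 4 The Window Problem

Throughout, $0<\delta\le1/4$, the number $1/\delta$ is an integer, and $T=1/\delta^2$.

### 4.1 Frames and Plans

We describe partial schedules that are divided into slots $1,\dots,T$. A *frame* is a vector $g\in(\mathcal F\cup\{\bot\})^T$. The entry $g_t$ names the family of the last setup in slot $t$, and $g_t=\bot$ means that the slot has no setup. Let $h_t$ be the last entry other than $\bot$ among $g_1,\dots,g_{t-1}$, with $h_t=\bot$ if there is none. Thus slot $t$ inherits a machine configured for $h_t$.

For a family $f$, slot $t$ is *forced* if $f\in\{g_t,h_t\}$. It is *forbidden* if $g_t=\bot$ and $f\ne h_t$. A set of slots is *admissible* for $f$ if it contains all forced slots and no forbidden slot. The *price* of slot $t$ for $f$ is
$$s_{ft}=\begin{cases}0&\text{if }f=h_t\text{ and }f\neq g_t,\\ s(f)&\text{otherwise.}\end{cases}$$

A *plan* consists of

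- a frame,
- an admissible set $S_f$ of *open* slots for each family $f$, and
- an assignment $\sigma(o)\in S_{f(o)}\cup\{\infty\}$ for each operation $o$.

The value $\infty$ means that the operation is left out. We put $\sigma(j)=\max_{o\in j}\sigma(o)$. The *load* up to slot $t$ is
$$L(t)=\sum_f\ \sum_{t'\in S_f,\ t'\le t}s_{ft'}+\sum_{o:\ \sigma(o)\le t}p(o).$$

**Lemma 1.**

(a) *Given a plan, one can efficiently sequence the operations with $\sigma(o)<\infty$ so that each completes by time $L(\sigma(o))$.*

(b) *Given a schedule and times $0<\tau_1<\dots<\tau_T$, there is a plan such that, for all $t$, we have $L(t)\le\tau_t$, and $\sigma(o)\le t$ holds exactly when $C_o\le\tau_t$.*

*Proof.* (a) We execute the slots in order and maintain that the machine is configured for $h_t$ when slot $t$ begins, unless $h_t=\bot$. First process the operations of family $h_t$ assigned to the slot. If $g_t=\bot$, no other family is open and the slot is finished.

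Otherwise, set up each open family outside $\{g_t,h_t\}$ in turn and process its operations for this slot. Finally set up $g_t$ and process its remaining operations for this slot, if any. This maintains the invariant. The setup time spent in the slot is the sum of the prices of its open families, so the slot ends at $L(t)$. Omitting unnecessary setups delays nothing.

(b) Let $\sigma(o)$ be the least $t$ with $C_o\le\tau_t$, or $\infty$ if there is none. Attribute each setup to the slot of the operation directly after it. Let $g_t$ be the family of the last setup in slot $t$, or $\bot$ if there is none. Put $t$ into $S_f$ if slot $t$ contains a setup of $f$ or if $h_t=f$. These sets are admissible.

An operation in slot $t$ either has the setup of its batch in that slot or belongs to family $h_t$. Hence we have a plan. Whenever an open slot has a positive price for $f$, it contains an actual setup of $f$. So $L(t)$ is at most the length of the prefix formed by the operations with $\sigma(o)\le t$, which is at most $\tau_t$. ∎

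### 4.2 Combining Window Solutions

For a *shift* $r\in[T]$, define
$$\tau_{i,t}=\delta(1+\delta)^{(i-1)T+t-r}\qquad(i\ge1,\ t\in[T]).$$
Note that $\tau_{1,1}\le\delta$. Let $M$ be the least positive integer with $\tau_{M+1,1}\ge H$; then $M=O(1+\log H)$. Put
$$c_{i,t}=\delta\,\tau_{i,t}\quad(t<T),\qquad c_{i,T}=(1+\delta)\,\tau_{i,T}=\tau_{i+1,1}.$$
For $i\in[M]$, the $i$-th *window problem* asks for a plan with $L(t)\le\tau_{i,t}$ for all $t$ that minimizes
$$\Phi_i=\sum_jw_j\sum_{t\in[T],\ t<\sigma(j)}c_{i,t}.$$
Let $\Phi_i^*$ be the optimal value. Each window problem concerns all jobs, regardless of what is done in the other windows.

**Lemma 2.** *For some shift, $\delta W+\sum_{i=1}^M\Phi_i^*\le(1+4\delta)\,\mathrm{OPT}$.*

*Proof.* Apply Lemma 1(b) to an optimal schedule in each window. The total contribution of job $j$ to the objectives is $w_j$ times
$$\delta\sum_{(i,t):\ \tau_{i,t}<C_j}\tau_{i,t}+\sum_{i:\ \tau_{i,T}<C_j}\tau_{i,T}.$$
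The numbers $\delta(1+\delta)^k$, $k\in\mathbb Z$, that are smaller than $C_j$ sum to at most $(1+\delta)C_j/\delta$. So the first term is at most $(1+\delta)C_j$.

Each of these numbers occurs in the second term for at most one shift. The average of that term over the shifts is therefore at most $(1+\delta)C_j/(\delta T)=\delta(1+\delta)C_j$. Thus some shift has $\sum_i\Phi_i^*\le(1+\delta)^2\,\mathrm{OPT}$, and the claim follows from $W\le\mathrm{OPT}$. ∎

All our algorithms try every shift and return the best schedule found. In their analysis we fix a shift as in Lemma 2.

Given one plan per window, the procedure **Combine** concatenates their sequences from Lemma 1(a) in the order of the windows. It appends an arbitrary complete schedule and then keeps only the first copy of each operation. To bound the cost, define for an array $u=(u_{jit})$, indexed by jobs, windows and slots,
$$\Psi(u)=\delta W+\sum_j\sum_{i=1}^M\sum_{t=1}^Tw_j\,c_{i,t}\,u_{jit}.$$

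**Lemma 3.** *Let $\lambda\ge1$ and let $u$ be a fixed $0/1$ array. Consider possibly random plans with assignments $\sigma_i$ and loads $L_i$. Suppose that $\mathbb E[L_i(t)]\le\lambda\tau_{i,t}$ for all $i,t$, and that $u_{jit}=0$ always implies $\sigma_i(j)\le t$. Then Combine returns a schedule of expected cost at most $\lambda\Psi(u)$.*

*In particular, deterministic plans with $L_i(t)\le\lambda\tau_{i,t}$ and values $\Phi_i$ give a schedule of cost at most $\lambda(\delta W+\sum_i\Phi_i)$.*

*Proof.* Order the pairs $(i,t)\in[M]\times[T]$ lexicographically. Add a last pair $(M+1,1)$ for the appended schedule, with $L_{M+1}(1):=H\le\tau_{M+1,1}$. Let
$$N_{i,t}=\sum_{i'<i}\tau_{i',T}+\tau_{i,t}.$$
From a pair $(i,t)$ to its successor, $N$ increases by exactly $c_{i,t}$.

For a job $j$, let $(i,t)$ be the first pair with $u_{jit}=0$, or $(M+1,1)$ if there is none. This pair is not random. Deleting copies delays nothing, so Lemma 1(a) gives $C_j\le\sum_{i'<i}L_{i'}(T)+L_i(t)$. Therefore
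$$\mathbb E[C_j]\le\lambda N_{i,t}=\lambda\Bigl(\tau_{1,1}+\sum_{(i',t')<(i,t)}c_{i',t'}\Bigr)\le\lambda\Bigl(\delta+\sum_{i',t'}c_{i',t'}\,u_{ji't'}\Bigr).$$
Multiply by $w_j$ and sum over the jobs. For the last statement, let $u_{jit}=1$ exactly when $\sigma_i(j)>t$. ∎

When we treat a single window, we drop the index $i$ and change the unit of time so that $\tau_1=1$. Then
$$1\le\tau_t\le R:=(1+\delta)^{T-1}\le\exp(1/\delta).$$

## 5 Approximations for Constant Number of Families

### 5.1 An Approximation Scheme

With few families we can enumerate all open slots of a window. What remains is a multiple-choice packing problem in $T$ dimensions.

**Lemma 4.** *In time $2^{O(K/\delta^2+1/\delta^3)}\,|I|^{O(1)}$ one can compute a plan with $\Phi\le\Phi^*$ and $L(t)\le(1+2\delta)\tau_t$ for all $t$.*

*Proof.* Enumerate the frame and the admissible sets $S_f$. There are at most $(K+1)^T2^{KT}$ choices. For each, let $\kappa_t$ be $\tau_t$ minus the total price of the open slots up to $t$.

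*Options.* For $e\in[T]$, *option $e$* of job $j$ assigns each operation of $j$ to the last open slot of its family that is not after $e$. It is available if all these slots exist. Option $\infty$ leaves out the whole job. Let $a_{je}\in[0,p(j)]^T$ be the vector whose $t$-th entry is the processing time that the option assigns to slots $1,\dots,t$. The cost of the option is $w_j\sum_{t\in[T],\,t<e}c_t$, which is an upper bound on the job's contribution to $\Phi$.

In an optimal plan, replacing the assignment of each job $j$ by option $\sigma(j)$ only postpones or removes operations. So for the frame and open slots of that plan, some selection of options has cost $\Phi^*$ and vector sum at most $\kappa$. We call it the *reference selection*.

*Large jobs.* Call $j$ large if $p(j)>\delta/T$, and small otherwise. The reference selection gives a finite option to at most $RT/\delta$ large jobs. Round all entries of the vectors of large jobs up to multiples of $\eta=\delta^2/(RT)$. In the reference selection, this adds at most $\delta$ to each coordinate of the sum.

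For each $v\in(\eta\mathbb Z\cap[0,R+\delta])^T$, compute a cheapest selection for the large jobs with rounded sum $v$, if one exists. This is done by dynamic programming, adding one job at a time and keeping the cheapest selection for each partial sum. The number of vectors is at most $(1+(R+\delta)/\eta)^T=2^{O(1/\delta^3)}$.

*Small jobs.* For each attainable $v$, minimize the cost of a fractional selection for the $n'$ small jobs subject to
$$\xi_{je}\ge0,\qquad\sum_e\xi_{je}=1\ \text{ for each small }j,\qquad\sum_{j,e}\xi_{je}\,a_{je}\le\kappa+\delta\mathbf 1-v.$$
If this program is feasible, take an optimal vertex. It has at most $n'+T$ positive variables, so at most $T$ jobs are split between options. Give each split job the cheapest option in its support. This does not raise the cost, and it adds at most $T\cdot\delta/T=\delta$ to each coordinate.

Every plan obtained in this way has $L(t)\le\tau_t+2\delta\le(1+2\delta)\tau_t$. We return the cheapest one. For the frame, open slots and vector $v$ of the reference selection, the small jobs of that selection form a feasible solution of the program. The plan found in that iteration therefore has value at most $\Phi^*$. ∎

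Apply Lemma 4 to each window and run Combine. By Lemmas 2 and 3, the cost is at most $(1+2\delta)(1+4\delta)\,\mathrm{OPT}\le(1+8\delta)\,\mathrm{OPT}$. Taking $1/\delta=\lceil8/\varepsilon\rceil$ proves the following.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, the problem $1|s_f,\mathit{assembly}|\sum w_jC_j$ can be approximated within $1+\varepsilon$ in time $2^{O(K/\varepsilon^2+1/\varepsilon^3)}\,|I|^{O(1)}$.*

### 5.2 Hardness for Two Families

**Theorem 2.** *The problem is strongly NP-hard for two families with equal setup times. Unless P = NP, this case has no fully polynomial-time approximation scheme.*

*Proof.* An instance of 3-Partition consists of $3m$ integers strictly between $B/4$ and $B/2$ with sum $mB$. It is strongly NP-hard to decide whether they can be divided into $m$ sets of sum $B$.

Let both setup times be $s=B+1$. Create one job for each given integer, and one *filler* job for each of the numbers $s,2s,\dots,(m-1)s$. The job with number $q_j$ has weight $q_j$ and one operation of length $q_j$ in each family. Let $Q=\sum_jq_j$.

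In any schedule the batches alternate between the families, and no job completes in the first batch. For $i\ge1$, let $G_i$ be the set of jobs that complete in batch $i+1$, and let $Q_i=\sum_{j\in G_i}q_j$. When $j\in G_i$ completes, the machine has executed at least

- $i+1$ setups,
- both operations of all jobs in $G_1,\dots,G_{i-1}$,
- the earlier operation of every job in $G_i$, and
- the later operation of each job in $G_i$ that completes no later than $j$.

Hence the cost is at least
$$\sum_i\Bigl[Q_i\Bigl((i+1)s+2\sum_{l<i}Q_l+Q_i\Bigr)+\tfrac12Q_i^2+\tfrac12\sum_{j\in G_i}q_j^2\Bigr].$$
Put $b_i=B+(m-i)s$ and $\Gamma=Q^2+(B+(m+1)s)Q+\frac12\sum_jq_j^2$. Then this bound equals
$$\Gamma+\sum_i\bigl(\tfrac12Q_i^2-b_iQ_i\bigr).\tag{1}$$
Conversely, every partition of the jobs into nonempty sets $G_1,\dots,G_m$ gives a schedule of cost exactly (1). Its batch $i$ consists of the outstanding operations of $G_{i-1}$, followed by the operations of $G_i$ from the same family, where $G_0=G_{m+1}=\emptyset$.

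We have $b_i>0$ for $i\le m$ and $b_i<0$ for $i>m$. Over $Q_i\ge0$, the $i$-th summand in (1) has the unique minimizer $\max\{b_i,0\}$. Consequently, cost at most $\Gamma-\frac12\sum_{i\le m}b_i^2$ is attainable if and only if the jobs can be partitioned into $m$ sets with sums $b_1,\dots,b_m$.

A solution of 3-Partition gives such a partition: add the filler $(m-i)s$ to the $i$-th set for each $i<m$. Conversely, in such a partition the fillers in set $i$ sum to at most $(m-i)s$, because $B<s$. These bounds add up to the total of all fillers, so they all hold with equality. The other jobs in each set then sum to $B$.

All numbers and objective values are integers bounded by a polynomial in $m$ and $B$. Both claims follow. ∎

## 6 Arbitrary Number of Families

### 6.1 Approximation Algorithm

For arbitrary $K$ we enumerate only the $(K+1)^T$ frames and leave the open slots to a linear program. The variable $y_{ft}$ stands for opening slot $t$ for $f$, the variable $x_{ot}$ for $\sigma(o)=t$, and the variable $z_{jt}$ for $\sigma(j)\le t$. With $X_o(t)=\sum_{t'\le t}x_{ot'}$, the program for a given frame is
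$$\begin{aligned}
\text{minimize}\quad&\sum_{j,t}w_jc_t(1-z_{jt})\\
\text{subject to}\quad&\sum_f\sum_{t'\le t}s_{ft'}\,y_{ft'}+\sum_op(o)X_o(t)\le\tau_t&&\text{for all }t,\\
&0\le x_{ot}\le y_{f(o),t}\le1&&\text{for all }o,t,\\
&0\le z_{jt}\le X_o(t)\le1&&\text{for all }j,t\text{ and }o\in j,\\
&y_{ft}=1&&\text{if }t\text{ is forced for }f,\\
&y_{ft}=0&&\text{if }t\text{ is forbidden for }f.
\end{aligned}\tag{LP}$$
Every feasible plan gives an integral solution of the same value. The minimum over all frames is therefore at most $\Phi^*$.

The next lemma rounds setups and operations together, at no expected cost beyond the stretch factor $1/\alpha$.

**Lemma 5.** *Let $(x,y,z)$ be feasible for (LP) and let $\alpha\in(0,1]$. There is a random plan with $\mathbb E[L(t)]\le\tau_t/\alpha$ for all $t$, in which $z_{jt}\ge\alpha$ always implies $\sigma(j)\le t$.*

*Proof.* Let $Y_f(t)=\sum_{t'\le t}y_{ft'}$, with $Y_f(0)=0$. Draw $\theta$ uniformly from $[0,\alpha)$. The grid $\theta+\alpha\mathbb Z$ meets a half-open interval of length $\ell$ with probability $\min\{1,\ell/\alpha\}$, and it always does so if $\ell\ge\alpha$.

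Open slot $t$ for $f$ if the grid meets $(Y_f(t-1),Y_f(t)]$. This interval has length $1$ for forced slots and is empty for forbidden slots. So $S_f$ is always admissible, and
$$\Pr[t\in S_f]\le y_{ft}/\alpha.\tag{2}$$

Consider an operation $o$ of family $f$. If $X_o(T)<\alpha$, leave it out. Otherwise let $e$ be the first slot with $X_o(e)\ge\alpha$, and assign $o$ to the last open slot of $f$ that is not after $e$. Such a slot exists because $Y_f(e)\ge X_o(e)\ge\alpha$. If $z_{jt}\ge\alpha$, then $e\le t$ for every operation of $j$, and so $\sigma(j)\le t$.

We claim that
$$\Pr[\sigma(o)\le t]\le X_o(t)/\alpha\qquad\text{for all }t.\tag{3}$$
This is clear if $o$ is left out or if $t\ge e$. For $t<e$, the event $\sigma(o)\le t$ requires the grid to miss $(Y_f(t),Y_f(e)]$. This interval has length at least $X_o(e)-X_o(t)\ge\alpha-X_o(t)$. It is therefore missed with probability at most $X_o(t)/\alpha$.

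By (2) and (3), $\mathbb E[L(t)]$ is at most $1/\alpha$ times the left-hand side of the first constraint of (LP). ∎

The algorithm is as follows, for each shift.

1. In every window $i$, solve (LP) for all frames and keep a cheapest feasible solution. Denote its $z$-values by $z_{jit}$.
2. Let $\alpha$ range over $1$ and all positive values $z_{jit}$. Let $\theta$ range over the residues modulo $\alpha$ of all numbers $Y_f(t)$, $0\le t\le T$, from all windows.
3. For each pair $(\alpha,\theta)$, round all windows as in Lemma 5 with this pair and run Combine. Keep the best schedule.

**Theorem 3.** *For every $\varepsilon\in(0,1]$, the problem $1|s_f,\mathit{assembly}|\sum w_jC_j$ can be approximated within $2+\varepsilon$ in time $(K+1)^{O(1/\varepsilon^2)}\,|I|^{O(1)}$.*

*Proof.* Let $A$ be the cost of the returned schedule. By Step 1 and Lemma 2,
$$\Psi(1-z)\le\delta W+\sum_i\Phi_i^*\le(1+4\delta)\,\mathrm{OPT}.\tag{4}$$
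For $\alpha\in(0,1]$, let $u^\alpha_{jit}$ be $1$ if $z_{jit}<\alpha$ and $0$ otherwise. We show that
$$\alpha A\le\Psi(u^\alpha)\qquad\text{for all }\alpha\in(0,1].\tag{5}$$

First let $\alpha$ be a value tried in Step 2. By Lemmas 3 and 5, a uniformly random $\theta$ gives expected cost at most $\Psi(u^\alpha)/\alpha$. Any grid can be moved to the right until it first contains one of the numbers $Y_f(t)$, and this changes no open slot. Step 2 thus covers all outcomes, which proves (5) for this $\alpha$.

For any other $\alpha$, let $\alpha'$ be the smallest tried value above it. Then $u^\alpha=u^{\alpha'}$, so $\alpha A\le\alpha'A\le\Psi(u^\alpha)$.

The function $\Psi$ is affine, and $\int_0^1u^\alpha_{jit}\,d\alpha=1-z_{jit}$. Integrating (5) therefore gives $A/2\le\Psi(1-z)$. By (4), $A\le(2+8\delta)\,\mathrm{OPT}$.

Take $1/\delta=\lceil8/\varepsilon\rceil$. For each of the $T$ shifts we solve $M(K+1)^T$ linear programs. Their size and the remaining work are polynomial in $|I|$ and $1/\delta$. ∎

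Under the hypothesis of Bansal and Khot and P ≠ NP, the lower bound of [11] shows that the constant $2$ in Theorem 3 cannot be decreased.

### 6.2 Few Families per Job

Now suppose that every job has at most $d$ operations. We add a second rounding that treats the families independently and hardly stretches the loads. It needs a stronger linear program.

In a window, put $\gamma=\delta^3/(2TR)$. Call an operation *big* if $p(o)>\gamma^2$, and a family *big* if $s(f)>\gamma^2$. A feasible plan includes at most $R/\gamma^2$ big operations. In total, it opens at most $R/\gamma^2$ slots for big families beyond the forced ones. So we can enumerate the frame, the assignment of all big operations, and the open slots of all big families in $|I|^{2^{O(1/\delta)}}$ ways. For each choice we fix the corresponding $x$- and $y$-variables of (LP) to $0$ or $1$.

We also add variables $\mu_{fS}\ge0$ for the sets $S$ admissible for $f$. For each operation $o$ of family $f$, each such $S$ and each $t\in S$, we add a variable $x_{oSt}\ge0$. The new constraints are
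$$\sum_S\mu_{fS}=1,\qquad y_{ft}=\sum_{S\ni t}\mu_{fS},\qquad\sum_{t\in S}x_{oSt}\le\mu_{f(o),S},\qquad x_{ot}=\sum_{S\ni t}x_{oSt}.$$
Call the result (LP⁺). An optimal plan is feasible for one of the enumerated choices, so the best value is still at most $\Phi^*$.

**Lemma 6.** *From a feasible solution of (LP⁺) one can compute, in time $2^{O(T)}|I|^{O(1)}$, a plan with $L(t)\le(1+2\delta)\tau_t$ for all $t$ and*
$$\Phi\le(1+4\delta)\sum_{j,t}w_jc_t\bigl(1-z_{jt}^d\bigr).$$

*Proof.* Discard every operation with $X_o(T)<\delta$, that is, assign it to $\infty$. The remaining operations have total processing time at most $R/\delta$. Call a family *long* if its remaining operations have total processing time above $\gamma$. There are at most $R/(\delta\gamma)$ long families.

We round the families independently.

- If $f$ is big or long, let $S_f=\{t:y_{ft}>0\}$, which is admissible. Assign each remaining operation $o$ of $f$ independently, choosing slot $t$ with probability $x_{ot}$.
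- Otherwise draw $S_f=S$ with probability $\mu_{fS}$. Given $S$, assign each remaining operation $o$ of $f$ independently, choosing $t\in S$ with probability $x_{oSt}/\mu_{fS}$.

In both cases the leftover probability goes to $\infty$. Every remaining operation satisfies $\Pr[\sigma(o)\le t]=X_o(t)$.

*Loads.* Only families that are long but not big can pay more in expectation than they do in the linear program. Each pays at most $T\gamma^2$ more, and the total excess is at most $TR\gamma/\delta\le\delta$. Thus $\mathbb E[L(t)]\le(1+\delta)\tau_t$.

Apart from a deterministic part, $L(t)$ is a sum of independent nonnegative terms. There is one term for each remaining operation of a big or long family that is not itself big, and one for each other family as a whole. Each term is at most $\gamma+T\gamma^2\le2\gamma$, and their expectations sum to at most $\tau_t$. Hence $\operatorname{Var}L(t)\le2\gamma\tau_t\le2\gamma\tau_t^2$. It follows that
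$$V:=\sum_{t=1}^T\Bigl(\frac{L(t)-\mathbb E[L(t)]}{\delta\tau_t}\Bigr)^2\quad\text{satisfies}\quad\mathbb E[V]\le\frac{2T\gamma}{\delta^2}\le\delta.$$

*Objective.* If $z_{jt}\ge\delta$, no operation of $j$ is discarded. These operations lie in distinct families, so $\Pr[\sigma(j)>t]\le1-z_{jt}^d$. If $z_{jt}<\delta$, the probability is at most $1\le(1-z_{jt}^d)/(1-\delta)$. Therefore
$$\mathbb E[\Phi]\le D:=\frac1{1-\delta}\sum_{j,t}w_jc_t\bigl(1-z_{jt}^d\bigr).$$

*Derandomization.* Let $Z=\Phi/D+2V$. If $D=0$, then $\Phi=0$ in every outcome of positive probability, and we omit the first term. In either case $\mathbb E[Z]\le1+2\delta$.

Fix first the sets $S_f$ and then the assignments, one at a time, without increasing the conditional expectation of $Z$. These expectations can be computed within the stated time. Indeed, each probability $\Pr[\sigma(j)\le t]$ is a product over independent families. Moreover, $V$ is a quadratic polynomial in the indicators of open slots and assignments, and the expectation of each monomial is a sum over the admissible sets of at most two families.

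The resulting plan has $Z\le1+2\delta\le2$. So $V\le1$, which gives $L(t)\le(1+2\delta)\tau_t$. Also $\Phi\le(1+2\delta)D$, and $(1+2\delta)/(1-\delta)\le1+4\delta$ because $\delta\le1/4$. ∎

**Theorem 4.** *For every $\varepsilon\in(0,1]$, instances in which each job uses at most $d$ families can be approximated within*
$$2-\frac4{d^2+d+2}+\varepsilon$$
*in time $|I|^{2^{O(1/\varepsilon)}}$, for any number of families.*

*Proof.* Run the algorithm of Section 6.1 with a cheapest solution of (LP⁺) in each window. In addition, round the same solutions by Lemma 6 and run Combine. Let $A$ be the cost of the best schedule found.

Inequalities (4) and (5) remain valid. By Lemmas 3 and 6, we also have
$$A\le(1+2\delta)(1+4\delta)\,\Psi(1-z^d)\le(1+8\delta)\,\Psi(1-z^d),\tag{6}$$
where the power is taken entrywise.

Multiply (5) by $1-\alpha^{d-1}\ge0$, integrate over $\alpha\in(0,1]$, and add $1/d$ times (6). For every $\zeta\in[0,1]$,
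$$\int_\zeta^1(1-\alpha^{d-1})\,d\alpha+\frac{1-\zeta^d}{d}=1-\zeta.$$
Apply this identity with $\zeta=z_{jit}$ to each entry, and with $\zeta=0$ to the constant term of $\Psi$. This gives
$$\Bigl(\frac12-\frac1{d+1}+\frac1d\Bigr)A\le(1+8\delta)\,\Psi(1-z)\le(1+20\delta)\,\mathrm{OPT}.$$
The reciprocal of the coefficient of $A$ is $2-4/(d^2+d+2)$. Taking $1/\delta=\lceil40/\varepsilon\rceil$ completes the proof. ∎

## 7 Future Work

We do not know whether the factor $2$ itself can be achieved, or whether the exponent of $K$ in Theorem 3 can be made independent of $\varepsilon$. We have no matching lower bound for Theorem 4 when $d\ge2$. Finally, the reduction in Theorem 2 relies on weights, so it does not settle the unweighted problem with a constant number of families.
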